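# Mixing Points That May Pass One Another

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the mixing time, from the worst starting state, of a Markov chain on $n$ "dots" on a circle. Only specified pairs of dots block each other, some further dots are nailed in place, and at each step a random dot moves to a uniformly random point of the arc open to it. If there is one nail and it blocks every dot, the chain is the Gibbs sampler on an order polytope. We show that it mixes in $O(n^3\log n)$ steps for every partial order, which is best possible. If the blocking pairs are the edges of a cubical grid in fixed dimension $d\ge2$, the chain is the Gibbs sampler for real-valued Lipschitz functions. With zero boundary values, we show that its mixing time is $n^{1+2/d+o(1)}$.

## 1 Introduction

The simplest way to sample from a polytope is to resample one coordinate at a time. This chain, known as the Gibbs sampler or coordinate hit-and-run, is also the natural dynamics for a continuous physical system with hard constraints. General theory gives polynomial bounds. For a convex body in $\mathbb R^n$ that contains a unit ball and has Poincaré constant $C_P$, Kook and Vempala [13] bound the relaxation time by $O(n^3C_P)$, and a bad starting state costs a further factor. The sharper estimates of [1] require a smooth, strongly log-concave density, and so exclude hard constraints.

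Much more is known for a few special chains. Randall and Winkler showed that $n$ dots on an interval, each resampled between its neighbors, mix in $\Theta(n^3\log n)$ steps [20]. They obtained the same upper bound for the spacings of $n$ dots on a circle [21], and asked for new tools suited to continuous state spaces. Caputo, Labbé and Lacoin proved cutoff on the interval [4] and for one-dimensional interfaces with convex potentials [5]. Ganguly and Gheissari proved it for the two-dimensional Gaussian free field [9]. In all of these chains the expected new value of a coordinate is a linear function of the others.

Linearity is lost as soon as some dots may pass one another, since a dot is then confined by a maximum and a minimum. Two such chains are of independent interest.

The first arises when a single nailed dot blocks all the others. Its state space is the order polytope of a partial order, and sorting the dots produces a random linear extension. Huber [12] analyzed this chain for orders of height two with bounded interaction. Linear extensions can also be sampled by other chains [3], most quickly by the shuffle recently analyzed by Wang [22], but those results do not bound the mixing time of the Gibbs sampler. We prove that for **every** partial order its mixing time $\tau$ satisfies
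$$\tau\le Cn^3\log n .$$
Thus no partial order is slower than the total order by more than a constant factor.

The second chain arises when the dots are indexed by a $d$-dimensional grid and only grid neighbors block each other. A stationary state is then a uniformly random real Lipschitz function, the "hammock" surface of Brascamp, Lieb and Lebowitz [2] (see also [16]). A random surface of side $L$ is expected to relax after about $L^2$ updates per site. For surfaces with hard constraints this has been shown, up to a factor $L^{o(1)}$, for lozenge tilings with suitable boundaries [6], [14], where the stationary distribution is exactly solvable. We prove that for a cube of side $L$ with zero boundary values, in every fixed dimension $d\ge2$,
$$c\,nL^2\le\tau\le nL^{2+o(1)} .$$
To our knowledge, no upper bound of the right polynomial order was previously known for either chain.

We keep the two-phase coupling of [20], [21], but analyze its first phase differently. The chain is trapped beneath a stationary chain that is biased upward, and so gains on it slightly at every step. All the probabilistic estimates can then be made in stationarity. For partial orders the bias is a concave change of scale, which an auxiliary discrete process straightens out. For the grid it is an external field, which we repeatedly halve. Barriers of this general kind appear in [6] and [14]. What is particular to real coordinates is that arbitrarily small gains accumulate.

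## 2 $n$ Dots That May Pass

We are given dots on a circle, together with a list of *blocking* pairs that may not pass each other. Some dots are *nailed* and the other $n$ are *free*. When the circle is unrolled onto the line, the available configurations form a set $K\subset\mathbb R^n$ defined by inequalities $x_v-x_w\le c_{vw}$. In our examples $K$ is a bounded polytope with nonempty interior.

Given the other dots, a free dot $v$ may occupy the interval with endpoints
$$a_v(x)=\max_w\,(x_w-c_{wv}),\qquad b_v(x)=\min_w\,(x_w+c_{vw}).$$
A step of the chain $X$ chooses a uniformly random free dot $v$ and an independent uniform $\lambda\in[0,1]$, and sets
$$x_v'=(1-\lambda)\,a_v(x)+\lambda\, b_v(x).\tag{1}$$

**Theorem 1.** *The chain is reversible with respect to the uniform distribution $\pi$ on $K$.*

*Proof.* A step resamples one coordinate from its conditional distribution under $\pi$. ∎

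The *mixing time* is the least $t$ such that, from every starting state, $X(t)$ is within total variation distance $1/4$ of $\pi$. The *linear coupling* of two copies uses the same $v$ and $\lambda$ in both. By (1), it preserves the coordinatewise relation $x\le y+c$ for every constant $c\ge0$.

The second phase of our couplings follows [20], and we deal with it now.

**Lemma 1.** *Let $M\ge n$ be sufficiently large, and suppose that $\pi(b_v-a_v\le s)\le M^2s$ for all $v$ and all $s>0$. Suppose that $X(t)$ can be coupled with $Y\sim\pi$ so that $\|X(t)-Y\|_\infty\le M^{-10}$ with probability at least $0.9$. Then $X$ is within $1/4$ of $\pi$ after $n\lceil\log^2M\rceil$ further steps.*

*Proof.* Choose the same dot in both chains, and couple its two new positions maximally. If the chains are within $M^{-10}$ and the interval in $Y$ has length $\ell$, the new positions differ with probability at most $4M^{-10}/\ell$. If they agree, the chains remain within $M^{-10}$.

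Since $Y$ stays stationary, $\ell\le M^{-5}$ has probability at most $M^{-3}$ at each step. So with probability $0.9-o(1)$, every step succeeds and every dot is chosen. ∎

## 3 $n$ Dots in a Partial Order

Suppose there is one nail and it blocks every dot. Cut the circle there. The blocking pairs generate a partial order $\prec$ on the free dots, and
$$K=\{x\in[0,1]^n:\ x_v\le x_w\text{ whenever }v\prec w\}.$$
Here $a_v=\max_{w\prec v}x_w$ and $b_v=\min_{w\succ v}x_w$, with $\max\emptyset=0$ and $\min\emptyset=1$.

Under $\pi$, the order $\sigma$ in which the dots appear is a uniform linear extension. The sorted positions $y_1<\dots<y_n$ are independent of $\sigma$, and are distributed as those of $n$ independent uniform points. We put $y_0=0$ and $y_{n+1}=1$.

**Theorem 2.** *The mixing time of "$n$ dots in a partial order" is $O(n^3\log n)$, uniformly over all partial orders.*

By [20], the total order attains this bound.

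*Proof.* Couple $X$ linearly with a stationary chain $Y$, which we take to be defined at all integer times. Let $N=100n$.

A *profile* is a concave nondecreasing function $g$ on $[0,1]$ that has $g(0)=0$ and $g(1)=1$ and is linear between multiples of $1/N$. The relation
$$X_v\le g(Y_v)\quad\text{for all }v\tag{2}$$
is preserved by the coupling, because
$$X_v'\le(1-\lambda)\,g(a_v(Y))+\lambda\, g(b_v(Y))\le g(Y_v').$$
Whatever $X(0)$ may be, (2) holds at time $0$ for $g_0(y)=\min(Ny,1)$ provided that all dots of $Y(0)$ lie above $1/N$. This has probability at least $0.99$.

Let $s_1\ge\dots\ge s_N$ be the slopes of $g$, whose mean is $1$. Put
$$\theta_i=s_i-s_{i+1},\qquad Q=\sum_{i=1}^N(s_i-1)^2 .$$
Then $g(y)\le y+\sqrt Q$ and $Q\le N(\sum_i\theta_i)^2$.

To *flatten* $g$ at $i$ is to replace $s_i$ and $s_{i+1}$ by their average. The result is again a profile. Flattening lowers $Q$ by $\theta_i^2/2$ and does not decrease $\theta_j$ for $j\ne i$. It changes $g$ only on
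$$I_i=\Big(\frac{i-1}N,\frac{i+1}N\Big),$$
so it preserves (2) whenever $I_i$ contains no dot of $Y$.

We now define the auxiliary process. Obtain $g_{t+1}$ from $g_t$ by flattening, from left to right, at each $i$ for which $I_i$ is empty in $Y(t)$. If (2) holds at time $0$, then it holds for $g_t$ at every time $t$. We need to know that the intervals are empty often enough.

**Lemma 2.** *Let $I\subset[0,1]$ be an open interval of length $2/N$. For the stationary chain, the expected time until $I$ is empty is at most $Cn$, where $C$ is absolute.*

*Proof.* Let $P$ be the transition operator, and let $f$ be a bounded function that vanishes when $I$ is empty. Write $\mathrm{Var}_k$ for the variance conditional on $\sigma$ and on all sorted positions except $y_k$. Conditioning on $\sigma$ can only reduce an expected variance, so
$$D:=\sum_k \mathbb E\,\mathrm{Var}_kf\ \le\ \sum_v\mathbb E\,\mathrm{Var}(f\mid x_w,\ w\ne v)=n\langle f,(1-P)f\rangle .$$

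For $1\le m\le n$ and $0\le i\le n-m$, let $A_{i,m}$ be the event that $(y_i,y_{i+m+1})$ contains $I$ and has length at least $2m|I|$. Condition on everything except $y_{i+1},\dots,y_{i+m}$. On $A_{i,m}$ the interval $I$ is then empty with probability at least $1/2$. So the conditional second moment of $f$ is at most twice its conditional variance.

When each of $m$ dots on an interval is resampled at rate one, the spectral gap is $1-\cos(\pi/(m+1))\ge1/(2m^2)$ [4]. Hence
$$\mathbb E[f^2;A_{i,m}]\le4m^2\sum_{k=i+1}^{i+m}\mathbb E\,\mathrm{Var}_kf .$$
With $A_m=\bigcup_iA_{i,m}$, this gives $\mathbb E[f^2;A_m]\le4m^3D$.

Fix a subinterval of $[0,1]$ that contains $I$ and has length $2m|I|=m/(25n)$. If it holds at most $m$ dots, then $A_m$ occurs. Thus $A_n$ always occurs, and $\Pr(A_m^c)\le\binom nm(m/25n)^m\le(e/25)^m$. Splitting according to the first $m$ for which $A_m$ occurs, and using Cauchy–Schwarz, we find
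$$\mathbb E|f|\le\sum_{m\ge1}(e/25)^{(m-1)/2}(4m^3D)^{1/2}.$$
Therefore $(\mathbb Ef)^2\le Cn\langle f,(1-P)f\rangle$.

Now let $\tau_I\ge0$ be the first time that $I$ is empty, and take $f(x)=\sum_{t\ge0}\beta^t\Pr_x(\tau_I>t)$ with $0<\beta<1$. Wherever $f\neq0$ we have $f=1+\beta Pf$, so $\langle f,(1-P)f\rangle\le\mathbb Ef$. It follows that $\mathbb Ef\le Cn$, and we let $\beta\to1$. ∎

For given $i$ and $t$, let $t^+$ be the first time $\ge t$, and $t^-$ the last time $<t$, at which $I_i$ is empty. Put $W_i(t)=t^+-t^-$ and $R_t=\sum_iW_i(t)$. By Lemma 2 and reversibility, $\mathbb ER_t=O(n^2)$.

The quantity $\theta_i$ cannot decrease until $i$ is flattened. So the flattening of $i$ at time $t^+$ lowers $Q$ by at least $\theta_i(t)^2/2$. Exactly $W_i(t)$ times share this value of $t^+$. For every $s\ge0$ we therefore have
$$Q_s\ \ge\ \frac12\sum_{t\ge s}\sum_i\frac{\theta_i(t)^2}{W_i(t)}\ \ge\ \frac12\sum_{t\ge s}\frac{(\sum_i\theta_i(t))^2}{R_t}\ \ge\ \sum_{t\ge s}\frac{Q_t}{2NR_t}.$$
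Keep the first $T$ terms. Since $Q_t$ is nonincreasing, Cauchy–Schwarz gives
$$Q_{s+T}\le Z_sQ_s,\qquad Z_s=\frac{2N}{T^2}\sum_{t=s}^{s+T-1}R_t .$$

Choose $T=O(n^3)$ so that $\mathbb EZ_s\le1/200$. By Markov's inequality, the arithmetic mean of $Z_0,Z_T,\dots,Z_{(k-1)T}$ is at most $1/2$ with probability at least $0.99$. In that case so is their geometric mean, and $Q_{kT}\le2^{-k}Q_0\le2^{-k}N^2$.

For some $k=O(\log n)$ we conclude that $X(kT)\le Y(kT)+N^{-10}$ with probability at least $0.98$. The same argument, applied to $1-X$, $1-Y$ and the reversed order, gives the corresponding lower bound.

Finally, $b_v-a_v$ is at least the smallest gap $y_{i+1}-y_i$, so $\pi(b_v-a_v\le s)\le n(n+1)s$. Lemma 1 with $M=N$ completes the proof. ∎

## 4 $n$ Dots on a Grid

Fix $d\ge2$, let $L$ be even, and index the dots by the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$. Adjacent indices block each other. Give the circle circumference $2$, and write the position of dot $v$ as $\varphi_v$ if $v$ is even and as $\varphi_v+1$ if $v$ is odd.

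The free dots form a nonempty subset $\Lambda$ of the *slab* $\Lambda_0=\{v:v_1\ne0\}$, and $n=|\Lambda|$. The others are nailed at $\varphi_v=0$. Thus
$$K=\{\varphi\in\mathbb R^{\mathbb T}:\ \varphi=0\text{ off }\Lambda,\ \ |\varphi_v-\varphi_w|\le1\text{ for }v\sim w\},$$
with $a_v=\max_{w\sim v}\varphi_w-1$ and $b_v=\min_{w\sim v}\varphi_w+1$. The highest configuration is $\hat\varphi_v=\operatorname{dist}(v,\mathbb T\setminus\Lambda)\le L/2$, and the lowest is $-\hat\varphi$. The choices $\Lambda=\{1,\dots,L-1\}^d$ and $\Lambda=\{1,\dots,L-2\}^d$ give cubes of all sizes with zero boundary values.

**Theorem 3.** *Let $d\ge2$ and $\delta>0$. For all sufficiently large even $L$ and every nonempty $\Lambda\subseteq\Lambda_0$, the mixing time of "$n$ dots on a grid" is at most $nL^{2+\delta}$.*

*Proof.* It suffices to prove the bound $nL^{2+6\delta}$ for $\delta<1/10$. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$. All estimates will be uniform in $\Lambda$ and in the parameter $\kappa$ below.

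For $0\le\kappa\le1$, let $\pi_\kappa$ be the distribution on $K$ with density proportional to $\exp(\kappa\sum_v\varphi_v)$. Lemmas 3–7 show that halving $\kappa$ lowers a sample by at most about $\kappa L^2$. Lemma 8 shows that our chain falls at speed about $\kappa$ relative to a stationary chain for $\pi_\kappa$. Each halving therefore costs about $L^2$ updates per dot.

A *constraint* is an ordered pair $(v,w)$ of adjacent dots, not both nailed. Its *slack* is
$$s_{vw}=1+\varphi_w-\varphi_v\in[0,2].$$
The equation $s_{vw}=0$ defines a facet of $K$. The constraint is *$\varepsilon$-tight* if $s_{vw}\le\varepsilon$.

Prékopa's theorem [19] says that marginals of log-concave functions are log-concave. In particular $t\mapsto\pi_\kappa(s_{vw}>t)$ is log-concave. So the *pressure*
$$p_{vw}=\lim_{t\downarrow0}\pi_\kappa(s_{vw}\le t)/t$$
exists, and $\pi_\kappa(s_{vw}>t)\le e^{-p_{vw}t}$. Integrating gives
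$$p_{vw}\le1/\mathbb E_\kappa s_{vw}.\tag{3}$$
Call $\kappa$ *safe* for $\Lambda$ if all pressures are at most $2$. By (3), $\kappa$ is safe if $|\mathbb E_\kappa\varphi_v|\le1/4$ for all $v$. In particular $0$ is safe.

**Lemma 3.** *Every $\kappa\le1/L$ is safe for the slab.*

*Proof.* In the slab, distinct constraints define distinct facets. The divergence theorem in the coordinate $\varphi_v$ gives
$$\kappa=\sum_{w\sim v}(p_{vw}-p_{wv})\qquad(v\in\Lambda_0).$$
If $v_1=w_1$, then $p_{vw}=p_{wv}$ by reflection. If $w_1=i$ and $v=w+e_1$, where $0\le i<L$, then $q_i=p_{vw}-p_{wv}$ depends only on $i$. We have $q_{i-1}-q_i=\kappa$, and $q_{L-1-i}=-q_i$ by reflection. Hence $|q_i|\le\kappa L/2\le1/2$.

Since $s_{vw}+s_{wv}=2$, (3) shows that one of $p_{vw}$ and $p_{wv}$ is at most $1$. So both are at most $3/2$. ∎

For $\kappa=0$, estimates like the next one were proved by Cohen-Alloro and Peled [7], using reflections of the heights. A field destroys that symmetry, so we use convexity instead.

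**Lemma 4.** *If $\kappa$ is safe, then any $m$ given constraints are all $\varepsilon$-tight with probability at most $(C\varepsilon)^{\lceil m/(8d)\rceil}$.*

*Proof.* Each free dot lies in $4d$ constraints. Among the free endpoints of the given constraints we can therefore choose a set $W$ of $\lceil m/(8d)\rceil$ dots of one parity.

Let $Z(t)$ be the integral of $\exp(\kappa\sum\varphi_v)$ when each constraint involving $W$ is changed from $s\ge0$ to $s\ge-t$. By Prékopa's theorem $\log Z$ is concave. Safety gives $Z(-t)/Z(0)\ge1-8d|W|t-o(t)$ as $t\downarrow0$. Hence $Z(1)\le e^{8d|W|}Z(0)$.

Fix feasible values off $W$. On the event in question, each $v\in W$ lies within $\varepsilon$ of $a_v$ or $b_v$. In the integral $Z(1)$, these dots range independently over the intervals $[a_v-1,b_v+1]$, whose lengths lie between $2$ and $4$. So the probability is at most $(e^4\varepsilon)^{|W|}Z(1)/Z(0)$. ∎

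Next we show that any constraint can be made tight at small cost. Gradients are taken in the variables $(\varphi_v)_{v\in\Lambda}$, and $H^1$ and $H^2$ denote the usual Sobolev spaces.

**Lemma 5.** *Let $\kappa$ be safe, let $(v,w)$ be a constraint, and let $1\le p<2$. If $g\in H^1(K)$ vanishes on the facets $s_{vw}=0$ and $s_{wv}=0$, then*
$$(\mathbb E_\kappa|g|^p)^{2/p}\le C_p\,\mathbb E_\kappa|\nabla g|^2 .$$

*Proof.* We may assume that $v$ is free and, by density, that $g$ is Lipschitz. Put
$$\rho(z)=\varphi_z-\varphi_v+\operatorname{dist}(v,z),\qquad S^*=\{z\in\mathbb T:\rho(z)<3\}.$$
We first show that
$$\mathbb E_\kappa A^{|S^*|}\le C_A\quad\text{for every }A>1.\tag{4}$$

If $z'\sim z$ is closer to $v$ than $z$ is, then $\rho(z)-\rho(z')=s_{z'z}\ge0$. (We read $s=1$ when both dots are nailed.) So $\rho\ge0$, and $S^*$ is closed under steps toward $v$. If $|S^*|\ge m$, then $S^*$ has a subset $S'$ of size $m$ with the same closure property. Such a set is connected and contains $v$, so there are at most $C^m$ candidates.

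Let $m$ be large and $r=m^{1/d}/4$. At least $m/2$ points of $S'$ differ from $v$ by at least $r$ in some coordinate. For each direction $\pm e_i$, consider the maximal straight segments in $S'$ that start on the hyperplane $z_i=v_i$ and lead away from $v$. These segments are edge-disjoint, and those with at least $r$ edges contain at least $m/2$ edges in total.

The slacks along a segment sum to less than $3$. So on each of these long segments, at least half the edges are $(6/r)$-tight. Lemma 4 and a union bound give
$$\pi_\kappa(|S^*|\ge m)\le C^m(Cm^{-1/d})^{m/(32d)},$$
which proves (4).

Now suppose that $\varphi_w\le0$, which includes the case that $w$ is nailed. Put
$$\zeta_z=\varphi_w+2-\operatorname{dist}(v,z),\qquad S=\{z\in\Lambda\setminus\{w\}:\varphi_z<\zeta_z\}.$$
Then $v\in S\subseteq S^*$, and $\zeta_z-\varphi_z\le3$. Define $\varphi^t_z=(1-t)\varphi_z+t\zeta_z$ for $z\in S$, and leave the other coordinates unchanged. At some time $t^*\le2/3$ we have $\varphi^{t^*}_v=\varphi_w+1$, and so $g(\varphi^{t^*})=0$.

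For $t\le t^*$ the point $\varphi^t$ lies in $K$. Indeed, on $\Lambda\setminus\{w\}$ it is the maximum of the two $1$-Lipschitz functions $\varphi$ and $(1-t)\varphi+t\zeta$. Moreover the moving dots only rise, and stay at or below $\varphi_w+1$, while $w$ and the nails have height at least $\varphi_w$. Consequently
$$g(\varphi)^2\le9|S|\int_0^{t^*}|\nabla g(\varphi^t)|^2\,dt .$$

For fixed $t\le2/3$, the map $\varphi\mapsto\varphi^t$ is injective and preserves $S$. Its Jacobian is $(1-t)^{|S|}\ge3^{-|S|}$, and it changes the density of $\pi_\kappa$ by a factor of at most $e^{3|S|}$. Changing variables, we find for an absolute constant $A$ that
$$\mathbb E_\kappa[g^2A^{-|S|};\ \varphi_w\le0]\le\mathbb E_\kappa|\nabla g|^2 .$$
Hölder's inequality and (4) give the required bound on the event $\varphi_w\le0$. On the event $\varphi_w>0$, use the same argument with all heights negated. ∎

Let $\mathcal H$ be the space of families $u=(u_v)_{v\in\mathbb T}$ of functions in $H^1(K)$ such that $u_v=0$ for nailed $v$, and $u_v=u_w$ on each facet $s_{vw}=0$. These are the vector fields tangent to the boundary of $K$. Put
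$$\mathcal E(u,u')=\sum_v\mathbb E_\kappa\langle\nabla u_v,\nabla u_v'\rangle .$$
The next lemma is the Helffer–Sjöstrand representation [11], [17], in a form suited to hard constraints. Dario [8] used that representation for smooth potentials with flat pieces.

**Lemma 6.** *For each $f\in\mathbb R^\Lambda$ there is $u\in\mathcal H$ such that, for all $F\in H^1(K)$ and $u'\in\mathcal H$,*
$$\mathrm{Cov}_\kappa(F,\langle f,\varphi\rangle)=\mathbb E_\kappa\sum_{v\in\Lambda}u_v\,\partial_vF,\qquad \mathcal E(u,u')=\mathbb E_\kappa\langle f,u'\rangle .$$

*Proof.* Let $\psi$ be the weak solution of
$$\Delta\psi+\kappa\sum_v\partial_v\psi=\mathbb E_\kappa\langle f,\varphi\rangle-\langle f,\varphi\rangle$$
with zero normal derivative $\partial_\nu\psi$ on $\partial K$. Put $u=\nabla\psi$. The first identity is the weak form of this equation.

On a bounded convex domain, a weak Neumann solution with $\Delta\psi\in L^2$ belongs to $H^2$ [10, Theorem 3.2.1.3]. Hence $u\in\mathcal H$. By local elliptic regularity, $\psi$ is smooth up to the boundary, away from the faces of codimension two. Differentiating the equation gives $(\Delta+\kappa\sum_z\partial_z)u_v=-f_v$.

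Suppose that $u'$ vanishes near the faces of codimension two. Green's formula gives the second identity, up to a boundary term with integrand $\sum_vu'_v\,\partial_\nu\partial_v\psi$. On a facet $\nu$ is constant, so this integrand is the derivative of $\partial_\nu\psi$ along the tangent vector $u'$. It is therefore zero.

Such $u'$ are dense in $\mathcal H$. To see this, first truncate all components at a common level, and then multiply by scalar cutoffs, using the fact that faces of codimension two have zero $H^1$ capacity. ∎

Let $\mathcal F$ be the class of functions $F$ on $\mathbb R^{\mathbb T}$ satisfying
$$F(x)-F(y)\le\max_v\,(x_v-y_v)_+ .$$
For random elements of $\mathbb R^{\mathbb T}$, write $X\preceq Y$ if $\sup_{F\in\mathcal F}(\mathbb EF(X)-\mathbb EF(Y))$ is negligible. Adding a constant to a configuration means adding it to every coordinate. Put
$$H=\log^2L,\qquad\chi=L^{2+\delta}.$$

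**Lemma 7.** *Let $Y_\kappa$ have law $\pi_\kappa$.*

*(a) Except with negligible probability, $\|Y_0\|_\infty\le H$.*

*(b) If all of $[0,\kappa]$ is safe, then $Y_\kappa$ stochastically dominates $Y_0$, and $Y_\kappa\preceq Y_{\kappa'}+\chi(\kappa-\kappa')$ for $0\le\kappa'\le\kappa$.*

*(c) Every $\kappa\le1/(8\chi)$ is safe.*

*Proof.* (a) Apply Lemma 6 with $\kappa=0$ and with $f$ the indicator of a free dot $v$. Then $\mathrm{Var}\,\varphi_v=\mathbb Eu_v=\mathcal E(u,u)$.

Since $d\ge2$, there is a unit flow $\theta$ from $v$ to the nails with $\sum\theta_{zw}^2\le C\log L$. We have $u_v=\sum\theta_{zw}(u_z-u_w)$, where the sums are over edges. Lemma 5 with $p=1$ and Cauchy–Schwarz give
$$\mathbb Eu_v\le C\sqrt{\log L}\ \mathcal E(u,u)^{1/2}.$$
So $\mathrm{Var}\,\varphi_v\le C\log L$. A centered log-concave variable has exponential tails on the scale of its standard deviation, and (a) follows.

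(b) Apply Lemma 6 with $f\equiv1$, at any safe value of the field. Taking $u'=(-u)_+$, componentwise, gives $-\mathcal E(u',u')=\mathbb E\sum_v u'_v$. Hence $u\ge0$. We claim that
$$\mathbb E\sum_v(u_v-\chi)_+\ \text{ is negligible.}\tag{5}$$

Take norms with respect to the product of $\pi_\kappa$ and the uniform probability on $\mathbb T$. Every line in direction $e_1$ contains a nail, so each $u'\in\mathcal H$ satisfies
$$\sum_v|u'_v|^p\le L^p\sum_v|u'_{v+e_1}-u'_v|^p .$$
Lemma 5 and Jensen's inequality then give $\|u'\|_p^2\le C_pL^{2-d}\mathcal E(u',u')$ for $1<p<2$.

We now use De Giorgi's truncation method. For $k\ge0$ the field $u'=(u-k)_+$ belongs to $\mathcal H$, and $\mathcal E(u',u')=\mathcal E(u,u')=L^d\|u'\|_1$. Let $\mu(k)$ be the measure of the set $\{u>k\}$. Since $\|u'\|_1\le\|u'\|_p\,\mu(k)^{1-1/p}$, we obtain
$$k\,\mu(2k)\le\|(u-k)_+\|_1\le C_pL^2\mu(k)^{\alpha},\qquad\alpha=2-2/p .$$
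Iterate a fixed number $j$ of times, starting from $k=L^{2+\delta/2}$. This gives
$$\mu(\chi)=O\big(L^{-(\delta/2)(1+\alpha+\dots+\alpha^{j-1})}\big).$$
We may take $j$ as large, and $\alpha$ as close to $1$, as we please. So $\mu(\chi)$ is negligible, hence so is $\|(u-\chi)_+\|_1$, and (5) follows.

For smooth $F$ we have $\frac d{dk}\mathbb E_kF=\mathbb E_k\sum_v u_v\partial_vF$, where $u$ is the field belonging to $\pi_k$. This is nonnegative when $F$ is increasing, which proves the stochastic domination.

For the other assertion we may assume, by mollification, that $F\in\mathcal F$ is smooth. Then $0\le\partial_vF\le1$, and
$$\frac d{dk}\,\mathbb E_kF\big(\varphi+\chi(\kappa-k)\big)=\mathbb E_k\sum_{v\in\mathbb T}(u_v-\chi)\,\partial_vF\le\mathbb E_k\sum_v(u_v-\chi)_+ .$$
Integrate from $\kappa'$ to $\kappa$ and use (5).

(c) While $\kappa$ is safe, $0\le\frac d{d\kappa}\mathbb E_\kappa\varphi_v=\mathbb E_\kappa u_v\le2\chi$. While all $|\mathbb E_\kappa\varphi_v|\le1/4$, the value $\kappa$ is safe. The claim follows by continuity from $\kappa=0$. ∎

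We turn to the dynamics, beginning with a fixed order of updates. A *half-round* acts on an arbitrary element of $\mathbb R^{\mathbb T}$. It sets the coordinates off $\Lambda$ to zero, and then applies (1), with independent $\lambda$'s, to all free dots of one parity. Formula (1) makes sense, and is monotone, even if $a_v>b_v$.

A *round* $\mathcal R$ is an even half-round followed by an odd one. Under the linear coupling a round does not increase $\max_v(x_v-y_v)_+$. So $X\preceq Y$ implies $\mathcal R^rX\preceq\mathcal R^rY$ for every $r$, with no increase in the error.

**Lemma 8.** *Let $\Lambda'$ be either $\Lambda$ or $\Lambda_0$, and put $h=0$ or $h=H$ respectively. Let $\kappa>0$, suppose that $[0,\kappa]$ is safe for $\Lambda'$, and let $Y$ have the law $\pi_\kappa$ for $\Lambda'$. If $0\le s\le\kappa L^3$, then*
$$\mathcal R^r(Y+h+s)\preceq Y+h\quad\text{for some }r\le2L^{2\delta}(1+s/\kappa).$$

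*Proof.* Start $X$ at $Y+h+s$. Let $Y$ evolve by half-rounds on $\Lambda'$, using the same $\lambda$'s as $X$ and the rule
$$Y_v'=\kappa^{-1}\log\big((1-\lambda)e^{\kappa a_v(Y)}+\lambda e^{\kappa b_v(Y)}\big).$$
This is the $\lambda$-quantile of the conditional law under $\pi_\kappa$, so $Y$ is stationary.

The *gain* of an update is the amount by which $Y'_v$ exceeds the value that (1) would have given it. On $[0,2]$, the second derivative of $t\mapsto\log(1-\lambda+\lambda e^t)$ is at least $\lambda(1-\lambda)e^{-2}$. With $\ell=b_v(Y)-a_v(Y)$, we therefore have
$$\text{gain}\ge\kappa\lambda(1-\lambda)\ell^2/15 .\tag{6}$$
For $v\in\Lambda$, monotonicity of (1) gives
$$X'_v-Y'_v\le\max_{w\sim v}\,(X_w-Y_w)-\text{gain}.\tag{7}$$

Call an update *weak* if its gain is less than $\gamma=\kappa L^{-\delta}$. A *trail* is a sequence of updates, in consecutive half-rounds, at consecutively adjacent dots. We claim that for every $A$ there is a constant $j$ such that any given trail of length $j$ is entirely weak with probability $O(L^{-A})$.

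Put $\varepsilon=L^{-\delta/4}$. A *tight chain* in $Y$ is a sequence of $\varepsilon$-tight constraints $(v_0,v_1),(v_1,v_2),\dots$. Heights strictly decrease along such a chain. So its constraints are distinct, and it contains at most one nail of $Y$. By Lemma 4 there is a constant $k$ such that, at a given time, a tight chain of $k$ constraints exists with probability $O(L^{-A})$.

Put $\eta=L^{-\delta/(8k)}$, and call an update *moderate* if $\eta\le\lambda\le1-\eta$. Since $\kappa\ell\le2$, a moderate update of $z$ lands at distance at least $\eta'\ell$ from both endpoints, where $\eta'=e^{-2}\eta$. It therefore leaves
$$s_{zw}\ge\eta'(Y_w+1-a_z),\qquad s_{wz}\ge\eta'(b_z-Y_w+1)$$
for each $w\sim z$. In particular, each slack at $z$ ends up at least $\eta'\ell$, and at least $\eta'$ times its previous value.

Consider a window of $k$ half-rounds, the last of which updates $v$. Suppose that no tight chain has $k$ constraints when the window opens, and that all updates in the window within distance $k$ of $v$ are moderate. We show that the last update of $v$ is not weak. Tight chains now refer to the opening of the window.

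Either no tight chain starting at $v$ reaches a nail, or no tight chain ending at $v$ comes from a nail. The two cases are symmetric, and we assume the first. Let $z$ be $v$ itself or a dot on a tight chain from $v$. We show by induction on $t\le k$ that if all tight chains from $z$ have fewer than $t$ constraints, then an update of $z$ in half-round $t$ has $\ell\ge\varepsilon\eta'^{\,t-1}$.

Just before this update, $\ell\ge\min_ws_{zw}$. If $(z,w)$ was not tight when the window opened, its slack is still at least $\varepsilon\eta'^{\,t-1}$. If it was tight, then $t\ge2$, and $w$ is free and was updated in half-round $t-1$. The induction hypothesis applies to that update, so again $s_{zw}\ge\varepsilon\eta'^{\,t-1}$. This completes the induction.

Taking $z=v$ and $t=k$ in (6), we see that the gain is at least $c_k\kappa\varepsilon^2\eta^{2k}=c_k\kappa L^{-3\delta/4}$. This exceeds $\gamma$ for large $L$.

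Now divide a given trail into $k_1$ windows of length $k$. Suppose it is entirely weak. Then either some window opens with a tight chain of $k$ constraints, or in every window one of boundedly many specified updates is not moderate. The probability is $O(L^{-A})+O(\eta^{k_1})$. Taking $k_1$ large proves the claim.

We run for at most $L^4$ rounds. By the claim and a union bound, the probability of an entirely weak trail of length $\lceil L^\delta\rceil$ is negligible. By Lemma 7(a) and (b), we may also assume that $Y_v\ge-h$ for all $v\notin\Lambda$ at all times. The exceptional events do not affect $\preceq$, since all coordinates remain polynomially bounded.

Suppose that $X\le Y+c$ at the start of a block of $\lceil L^\delta\rceil$ rounds, where $c-\gamma\ge h$. By (7), $X\le Y+c$ throughout the block. Once the coordinates off $\Lambda$ have been set to zero, they satisfy $X_v-Y_v\le h\le c-\gamma$.

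Suppose that $X_v-Y_v>c-\gamma$ at the end of the block. By (7), the last update of $v$ was weak, and some neighbor $w$ then had $X_w-Y_w>c-\gamma$. This neighbor lies in $\Lambda$ and was updated in the preceding half-round. Continuing backward produces an entirely weak trail of length at least $\lceil L^\delta\rceil$, which is impossible.

So each block lowers the bound on $X-Y$ by $\gamma$, until it reaches $h$. Hence $\lceil s/\gamma\rceil$ blocks suffice. ∎

We can now bring the highest configuration down. Write $Y_\kappa$ for a sample on $\Lambda$, and $\bar Y_\kappa$ for a sample on the slab. Write $X\rightsquigarrow X'$ if $\mathcal R^rX\preceq X'$ for some $r\le L^{2+4\delta}$.

By Lemmas 3 and 8,
$$\hat\varphi\ \le\ \bar Y_{1/L}+H+L\ \rightsquigarrow\ \bar Y_{1/L}+H .$$
For $\kappa\le1/L$, Lemmas 7(b) and 8 allow us to halve the field:
$$\bar Y_\kappa+H\ \preceq\ \bar Y_{\kappa/2}+H+\chi\kappa/2\ \rightsquigarrow\ \bar Y_{\kappa/2}+H .$$
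After $O(\log L)$ halvings we have $\chi\kappa\le1$. We then pass from the slab to $\Lambda$. With $\kappa_1=1/(8\chi)$, Lemmas 7 and 8 give
$$\bar Y_\kappa+H\ \preceq\ \bar Y_0+H+1\ \preceq\ 2H+1\ \preceq\ Y_{\kappa_1}+3H+1\ \rightsquigarrow\ Y_{\kappa_1}.$$
In the same way as before, $Y_\kappa\rightsquigarrow Y_{\kappa/2}$ for $\kappa\le\kappa_1$. After $\lceil\log^2L\rceil$ further halvings $\chi\kappa$ is negligible, and so $Y_\kappa\preceq Y_0$.

Altogether $\mathcal R^r\hat\varphi\preceq Y_0$ for some $r\le L^{2+5\delta}$. Taking $F(x)=x_v$, we see that each coordinate of $\mathcal R^r\hat\varphi$ has mean at most a negligible quantity.

To return to random updates we use the censoring inequality of Peres and Winkler [18]: for the chain started at $\hat\varphi$, deleting terms from a fixed sequence of updates makes the final law stochastically larger. Their proof applies here as follows.

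If a law has an increasing density with respect to $\pi$, then an update replaces that density by its average over one coordinate. The new density is increasing, by (1). The new law is stochastically smaller, because increasing functions on an interval are positively correlated. Later updates preserve this comparison, so the deleted terms can be reinserted one at a time. Finally, apply this to $\pi$ conditioned on $\varphi\ge\hat\varphi-\varepsilon$, and let $\varepsilon\to0$ under the linear coupling.

Run the chain for $2r$ blocks of $n\lceil\log^2L\rceil$ steps. Except with negligible probability, every dot is chosen in every block. The sequence of chosen dots then contains $r$ rounds as a subsequence. So the chain started at $\hat\varphi$ has all its means at most a negligible quantity, and the symmetric statement holds for the chain started at $-\hat\varphi$.

Under the linear coupling, an arbitrary chain $X$ and a stationary chain $Y$ both lie between these two. Hence $\mathbb E\|X-Y\|_\infty$ is negligible. Lemma 4 with $m=1$ gives $\pi(b_v-a_v\le s)\le Cs$. Lemma 1 with $M=L^d$ now applies, and the total number of steps is at most $nL^{2+6\delta}$. ∎

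The exponent $2$ cannot be improved.

**Theorem 4.** *If $\Lambda$ is a cube of side $L-1$ or $L-2$, the mixing time of "$n$ dots on a grid" is $\Omega(nL^2)$.*

*Proof.* Let $G(\varphi)=\sum_v\varphi_v$, and put $m=G(\hat\varphi)\ge cnL$. The set $\frac34\hat\varphi+\frac14K$ lies in $K$ and has probability $4^{-n}$. On this set $G\ge m/2$. By symmetry, $\pi(G\le0)=1/2$. If $t$ is the mixing time, a stationary chain $Y$ therefore satisfies
$$\Pr\big(G(Y(0))-G(Y(t))\ge m/2\big)\ge4^{-n-1}.\tag{8}$$

We bound this probability with the forward and backward martingales of Lyons and Zheng [15]. Let $P$ be the transition operator, and put $G_i=G(Y(i))$ and $D_i=(PG-G)(Y(i))$, so that $|D_i|\le2$. Define
$$M=\sum_{i=0}^{t-1}(G_{i+1}-G_i-D_i),\qquad M'=\sum_{i=0}^{t-1}(G_i-G_{i+1}-D_{i+1}).$$
The sum $M$ is a martingale whose increments are bounded by $4$. By reversibility, $M'$ has the same law. Also
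$$M'-M=2(G_0-G_t)+D_0-D_t .$$
For large $L$, the event in (8) forces $|M|$ or $|M'|$ to be at least $m/4$. By Azuma's inequality this has probability at most $4\exp(-m^2/(512t))$. Comparing with (8) gives $t\ge c\,m^2/n\ge c'nL^2$. ∎

We remark that both upper bounds use the nails, which supply a highest and a lowest state. They do not cover systems without nails, such as the circle of [21] or the full torus. Theorem 3 also leaves open the case of general boundary values, and whether the factor $L^{o(1)}$ can be replaced by $\log L$.

## References

1. F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
2. H. J. Brascamp, E. H. Lieb and J. L. Lebowitz. The statistical mechanics of anharmonic lattices. *Bull. Inst. Internat. Statist.* 46, 1975.
3. R. Bubley and M. Dyer. Faster random generation of linear extensions. *Discrete Math.* 201, 1999.
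4. P. Caputo, C. Labbé and H. Lacoin. Mixing time of the adjacent walk on the simplex. *Ann. Probab.* 48, 2020.
5. P. Caputo, C. Labbé and H. Lacoin. Spectral gap and cutoff phenomenon for the Gibbs sampler of ∇φ interfaces with convex potential. arXiv:2007.10108.
6. P. Caputo, F. Martinelli and F. L. Toninelli. Mixing times of monotone surfaces and SOS interfaces: a mean curvature approach. *Comm. Math. Phys.* 311, 2012.
7. O. Cohen-Alloro and R. Peled. Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. *Ann. Appl. Probab.* 30, 2020.
8. P. Dario. Upper bounds on the fluctuations for a class of degenerate convex ∇φ-interface models. arXiv:2302.00547.
9. S. Ganguly and R. Gheissari. Cutoff for the Glauber dynamics of the lattice free field. arXiv:2108.07791.
10. P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, 1985.
11. B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74, 1994.
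12. M. Huber. Near-linear time simulation of linear extensions of a height-2 poset with bounded interaction. *Chicago J. Theoret. Comput. Sci.*, 2014.
13. Y. Kook and S. S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.
14. B. Laslier and F. L. Toninelli. The mixing time of the lozenge tiling Glauber dynamics. arXiv:2207.01444.
15. T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
16. P. Miłoś and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.* 340, 2015.
17. A. Naddaf and T. Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. *Comm. Math. Phys.* 183, 1997.
18. Y. Peres and P. Winkler. Can extra updates delay mixing? *Comm. Math. Phys.* 323, 2013.
19. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
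20. D. Randall and P. Winkler. Mixing points on an interval. *Proc. ALENEX/ANALCO*, 2005.
21. D. Randall and P. Winkler. Mixing points on a circle. *Proc. APPROX/RANDOM*, LNCS 3624, 2005.
22. H. Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829.
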